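# A Short Proof of the Minimax Rates for Sliced Orlicz-Wasserstein

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran and Nguyen determined the minimax rates of three estimation problems for the sliced Orlicz-Wasserstein (SOW) distance on a compact set: estimating a measure under SOW loss, estimating the distance, and estimating its $p$-th power. We give a short proof of their theorem, for every Orlicz function and all sample sizes, including their explicit constant for the plug-in estimator. One upper bound and one lower bound cover all three problems. Both concern the straight lines that lie above a power of the fundamental function. By convexity, every such line bounds the error of the plug-in estimator. By a chain of two-point inequalities, the risk of every estimator produces such a line. The same proof covers all powers between $1$ and $p$.

## 1 Introduction

Transport distances between probability measures are usually computed from samples, so it matters how accurately they can be estimated. For the Wasserstein distance, the accuracy deteriorates with the dimension [7]. The sliced Wasserstein (SW) distance [14] averages over one-dimensional projections and has dimension-free rates [11, 12, 13]. Recent minimax results for power costs treat the powered SW functional under moment conditions [17] and the Wasserstein distance under a separation constraint [10].

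The Orlicz-Wasserstein (OW) distance [8, 16] measures displacements in the Luxemburg norm of a convex function $\phi$. Tran and Nguyen [18] introduced its sliced version, SOW. Their main statistical result [18, Theorem 4] identifies three minimax rates on a compact set. The rates for the measure and for the distance are given by the fundamental function $\omega_\phi$. The rate for the $p$-th power of the distance is given by the least concave majorant of $\omega_\phi^p$.

The proof in [18] is the only one we know of. Beyond preliminaries, it uses eleven lemmas and a proposition [18, Appendices D–F]. The one-sample bound combines the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with a dyadic decomposition. The powered bound requires an auxiliary quasiconcave envelope, a norming functional for the Luxemburg norm, and a nested case analysis. The matching lower bound requires locating a hard pair of distributions.

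We avoid these steps by working with the lines above $\omega_\phi^r$, for $1\le r\le p$. Our contributions are as follows.

1. We show in a few lines that each such line controls the $r$-th power of the Luxemburg norm under $L^1$ perturbations. Together with a binomial moment bound, this gives all three upper bounds.

2. We show that the risk of any estimator, on one fixed family of two-atom measures, yields such a line. This gives all three lower bounds.

3. As by-products, we obtain the minimax rates for the intermediate powers $1<r<p$, and we show that the constant $p2^p$ in [18, Theorem 3] can be replaced by $\min\{p2^p,ep^2\}$.

The rates, the reduction to quantile gaps, and the use of two-atom measures are due to [18]. The two-point inequality is that of Duchi and Ruan [6]. Appendix D gives detailed attributions. No result of [18] is assumed.

**Organization.** Section 2 recalls the definitions and the classical facts that we use. Section 3 states the results, and Section 4 concludes. Appendices A–C contain the complete proofs, and Appendix D compares them with the original.

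**Notation.** We write $\sigma$ for the uniform law on the unit sphere $\mathbb S^{d-1}$, and $\mu^\theta$ for the image of $\mu$ under $x\mapsto\theta^\top x$. The Borel probability measures on $K$ form the set $\mathcal P(K)$. A law $\xi$ on $\mathbb R$ has distribution function $F_\xi$ and quantile function $F_\xi^{-1}$. The norm $\|\cdot\|_1$ is that of $L^1(0,1)$. Constants hidden in $\asymp_{d,p}$ depend only on $d$ and $p$.

## 2 Background

**Orlicz functions and the Luxemburg norm.** An Orlicz function is a convex, strictly increasing map $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. It is a homeomorphism of $[0,\infty)$, and convexity gives
$$
\phi(st)\le s\,\phi(t),\qquad 0\le s\le1,\quad t\ge0. \tag{1}
$$
The Luxemburg norm [15] of a measurable function on $(0,1)$ is
$$
\|f\|_\phi:=\inf\Big\{\lambda>0:\int_0^1\phi(|f|/\lambda)\le1\Big\}.
$$
For bounded $f$, the integral is continuous and nonincreasing in $\lambda>0$. Hence
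$$
\int_0^1\phi\big(|f|/\|f\|_\phi\big)=1\qquad\text{if $f$ is bounded and }\|f\|_\phi>0. \tag{2}
$$

**Fundamental function.** The indicator of a set of measure $v$ has Luxemburg norm
$$
\omega_\phi(v):=\frac1{\phi^{-1}(1/v)},\qquad \omega_\phi(0):=0.
$$
The function $\omega_\phi$ is an increasing bijection from $[0,1]$ onto $[0,\omega_\phi(1)]$. For $r\ge1$, let $\psi^{\mathrm{cav}}_{\phi,r}$ be the least concave majorant of $\omega_\phi^r$ on $[0,1]$, that is, the pointwise infimum of its concave majorants.

**OW and SOW distances.** Let $\mathcal P_\phi(\mathbb R^d)$ consist of the laws under which $\phi(\|x\|/\lambda)$ is integrable for some $\lambda>0$. The distance $\operatorname W_\phi(\xi,\eta)$ is the infimum of those $\lambda>0$ for which some coupling $\pi$ of $\xi$ and $\eta$ satisfies $\int\phi(\|x-y\|/\lambda)\,\mathrm d\pi\le1$. On the real line, the quantile coupling minimizes this integral for every $\lambda$ [3, Theorem 2]. Therefore
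$$
\operatorname W_\phi(\xi,\eta)=\|F_\xi^{-1}-F_\eta^{-1}\|_\phi. \tag{3}
$$
For $p\ge1$, the SOW distance of [18] is
$$
\operatorname{SOW}_{\phi,p}(\mu,\nu):=\Big(\int_{\mathbb S^{d-1}}\operatorname W_\phi^p(\mu^\theta,\nu^\theta)\,\mathrm d\sigma(\theta)\Big)^{1/p}.
$$
It is symmetric, and it satisfies the triangle inequality by (3) and Minkowski's inequality.

**Two classical facts.** Computing the area between two distribution functions in both orders gives
$$
\|F_\xi^{-1}-F_\eta^{-1}\|_1=\int_{\mathbb R}|F_\xi(x)-F_\eta(x)|\,\mathrm dx; \tag{4}
$$
see [1, Theorems 2.9–2.10]. Next, for each $q\ge1$ there is a constant $c_q\ge1$ such that every $B\sim\operatorname{Bin}(n,t)$ satisfies
$$
\big(\mathbb E|B/n-t|^q\big)^{1/q}\le\frac{c_q}{2\sqrt n}. \tag{5}
$$
For $q\le2$ we take $c_q=1$, since $\operatorname{Var}(B/n)\le1/(4n)$. For $q>2$, integrate Hoeffding's inequality $\mathbb P(2\sqrt n\,|B/n-t|>s)\le2e^{-s^2/2}$ [9]. We may take $c_q$ nondecreasing in $q$.

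## 3 Minimax Rates for SOW

Fix an Orlicz function $\phi$, an exponent $p\in[1,\infty)$, and a compact set $K\subset\mathbb R^d$ of diameter $D>0$. We observe independent i.i.d. samples of sizes $n,m\ge1$ from $\mu,\nu\in\mathcal P(K)$, with empirical measures $\widehat\mu_n,\widehat\nu_m$. Set
$$
h_{n,m}:=\tfrac12n^{-1/2}+\tfrac12m^{-1/2},\qquad
\kappa:=\Big(\int_{\mathbb S^{d-1}}|\theta_1|^p\,\mathrm d\sigma(\theta)\Big)^{1/p}\in(0,1].
$$

### 3.1 Affine Majorants

**Definition 1.** Let $r\ge1$. A pair $\alpha,\beta\ge0$ is *$r$-admissible* if $\omega_\phi(v)^r\le\alpha+\beta v$ for all $v\in[0,1]$.

The following elementary facts, proved in Appendix A, express the rates through admissible pairs.

**Lemma 1.** *Let $r\ge1$ and $h\in(0,1]$.*

1. *$\psi^{\mathrm{cav}}_{\phi,r}(h)$ is the minimum of $\alpha+\beta h$ over all $r$-admissible pairs.*
2. *$\omega_\phi(sv)\ge s\,\omega_\phi(v)$ for $s,v\in[0,1]$, and $\omega_\phi(h)\le\psi^{\mathrm{cav}}_{\phi,1}(h)\le2\omega_\phi(h)$.*

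### 3.2 Statistical Properties

The upper bounds rest on one deterministic inequality.

**Lemma 2.** *If $(\alpha,\beta)$ is $r$-admissible, then all measurable $f,g:(0,1)\to[0,1]$ satisfy*
$$
\big|\|f\|_\phi^r-\|g\|_\phi^r\big|\le r2^r\big(\alpha+\beta\|f-g\|_1\big).
$$

The right-hand side is affine in $\|f-g\|_1$, so its moments are controlled by Minkowski's inequality. In the next theorem only, we also allow $m=\infty$, meaning that $\widehat\nu_m=\nu$ and $m^{-1/2}=0$.

**Theorem 1.** *Let $1\le r\le p$, $q=p/r$, and $\mu,\nu\in\mathcal P(K)$. Then*
$$
\Big(\mathbb E\big|\operatorname{SOW}^r_{\phi,p}(\widehat\mu_n,\widehat\nu_m)-\operatorname{SOW}^r_{\phi,p}(\mu,\nu)\big|^q\Big)^{1/q}
\le c_q\,r2^rD^r\,\psi^{\mathrm{cav}}_{\phi,r}(h_{n,m}).
$$

Both results are proved in Appendix B. Since $c_1=1$, the case $r=p$ is [18, Theorem 3] with the same constant. The case $r=1$ gives the dimension-free bounds of [18, Theorem 2 and Corollary 2], as Appendix C.2 shows.

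### 3.3 Minimax Optimality

The matching lower bound holds even when the second measure is known.

**Proposition 1.** *There is $\mu_0\in\mathcal P(K)$ such that, for all $r\ge1$, all $n\le m$, and every estimator $\widehat T$ based on the two samples,*
$$
\sup_{\mu\in\mathcal P(K)}\mathbb E_{\mu,\mu_0}\big|\widehat T-\operatorname{SOW}^r_{\phi,p}(\mu,\mu_0)\big|
\ge\frac1{18}\Big(\frac{\kappa D}2\Big)^r\psi^{\mathrm{cav}}_{\phi,r}(h_{n,m}).
$$

Combining the two bounds gives the main theorem.

**Theorem 2 (Minimax optimality).** *For all $n,m\ge1$ and $r\in[1,p]$,*
$$
\inf_{\widetilde\mu_n}\sup_{\mu\in\mathcal P(K)}\big[\mathbb E\operatorname{SOW}^p_{\phi,p}(\widetilde\mu_n,\mu)\big]^{1/p}\asymp_{d,p}D\,\omega_\phi(n^{-1/2}), \tag{6}
$$
$$
\inf_{\widehat T}\sup_{\mu,\nu\in\mathcal P(K)}\mathbb E\big|\widehat T-\operatorname{SOW}_{\phi,p}(\mu,\nu)\big|\asymp_{d,p}D\big[\omega_\phi(n^{-1/2})+\omega_\phi(m^{-1/2})\big], \tag{7}
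$$
$$
\inf_{\widehat T}\sup_{\mu,\nu\in\mathcal P(K)}\mathbb E\big|\widehat T-\operatorname{SOW}^r_{\phi,p}(\mu,\nu)\big|\asymp_{d,p}D^r\,\psi^{\mathrm{cav}}_{\phi,r}(h_{n,m}). \tag{8}
$$
*In (6), $\widetilde\mu_n$ is any $\mathcal P_\phi(\mathbb R^d)$-valued estimator based on the first sample. In (7) and (8), $\widehat T$ is any real-valued estimator based on both samples. The plug-in estimators attain all three upper bounds, with constants depending only on $p$.*

With $r=p$, this is [18, Theorem 4]. Proposition 1 and Theorem 2 are proved in Appendix C.

**Remark 1 (Power costs).** For $\phi(t)=t^k$ with $k\ge1$, we have $\psi^{\mathrm{cav}}_{\phi,r}(h)=h^{\min\{1,r/k\}}$. Taking $k=p$, the minimax rate for $\operatorname{SW}_p^r$ is $\min\{n,m\}^{-r/(2p)}$ for every $r\in[1,p]$.

## 4 Conclusion

The three minimax rates for SOW follow from two implications. A line above $\omega_\phi^r$ bounds the plug-in risk, and the risk of any estimator gives a line above $\omega_\phi^r$. The least concave majorant appears in the answer because it is the lower envelope of these lines. Lemma 2 uses the boundedness of the quantile gaps, so our argument does not address the question about unbounded supports raised in [18, Appendix H].

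---

# Appendix

## A Basic Properties of the Fundamental Function

*Proof of Lemma 1.* (1) Write $\rho=\psi^{\mathrm{cav}}_{\phi,r}$. Each admissible line is a concave majorant of $\omega_\phi^r$, so it lies above $\rho$. The pair $(\omega_\phi(1)^r,0)$ is admissible, whence $\rho\le\omega_\phi(1)^r=\rho(1)$. This pair attains the minimum when $h=1$.

For $h<1$, let $\alpha+\beta v$ be a supporting line of the concave function $\rho$ at $h$. It lies above $\omega_\phi^r$, so $\alpha\ge0$. Also $\alpha+\beta\ge\rho(1)\ge\rho(h)=\alpha+\beta h$, so $\beta\ge0$.

(2) For $s,v\in(0,1]$, inequality (1) gives
$$
\phi\big(s/\omega_\phi(sv)\big)\le s\cdot\frac1{sv}=\phi\big(1/\omega_\phi(v)\big).
$$
Hence $\omega_\phi(sv)\ge s\,\omega_\phi(v)$, which also holds when $sv=0$. Together with monotonicity, this yields
$$
\omega_\phi(v)\le\omega_\phi(h)\max\{1,v/h\}\le\omega_\phi(h)(1+v/h).
$$
The last expression is a $1$-admissible line with value $2\omega_\phi(h)$ at $h$. ∎

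## B Proofs for Statistical Properties

*Proof of Lemma 2.* Put $a=\|f\|_\phi$, $b=\|g\|_\phi$ and $u=\|f-g\|_1$. We may assume $a>b$. Since $0<a\le\omega_\phi(1)$, there is $v\in(0,1]$ with
$$
a=2\omega_\phi(v),\qquad\text{that is,}\qquad\phi(2/a)=1/v.
$$
The map $x\mapsto\phi(x/a)$ is convex and increasing. Its slopes on $[0,1]$ are therefore at most its slope between $1$ and $2$, which is at most $1/v$.

By (2), $\int\phi(f/a)=1$. By (1) and (2), $\int\phi(g/a)\le b/a$; this also holds when $b=0$, since then $g=0$ almost everywhere. Subtracting,
$$
1-\frac ba\le\int_0^1\big[\phi(f/a)-\phi(g/a)\big]\le\frac uv. \tag{9}
$$
Using $1-x^r\le r(1-x)$ for $x\in[0,1]$, and then admissibility, we conclude that
$$
a^r-b^r\le ra^r\Big(1-\frac ba\Big)\le r2^r(\alpha+\beta v)\min\Big\{1,\frac uv\Big\}\le r2^r(\alpha+\beta u).\qquad∎
$$

*Proof of Theorem 1.* Write $h=h_{n,m}$. By Lemma 1, choose an $r$-admissible pair with $\alpha+\beta h=\psi^{\mathrm{cav}}_{\phi,r}(h)$.

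The projection of $K$ in direction $\theta$ lies in an interval $I_\theta$ of length $D$. Hence the quantile gaps
$$
f_\theta:=\frac1D\big|F^{-1}_{\widehat\mu_n^\theta}-F^{-1}_{\widehat\nu_m^\theta}\big|,\qquad
g_\theta:=\frac1D\big|F^{-1}_{\mu^\theta}-F^{-1}_{\nu^\theta}\big|
$$
take values in $[0,1]$. They depend continuously, in the supremum norm, on $\theta$ and on the sample points, so the quantities below are measurable. By the triangle inequality and (4),
$$
U_\theta:=\|f_\theta-g_\theta\|_1\le\frac1D\int_{I_\theta}\Big(\big|F_{\widehat\mu_n^\theta}-F_{\mu^\theta}\big|+\big|F_{\widehat\nu_m^\theta}-F_{\nu^\theta}\big|\Big)\,\mathrm dx.
$$
For each $x$, we have $nF_{\widehat\mu_n^\theta}(x)\sim\operatorname{Bin}(n,F_{\mu^\theta}(x))$. The second term is analogous, and it vanishes if $m=\infty$. Thus (5) and Minkowski's integral inequality give $(\mathbb EU_\theta^q)^{1/q}\le c_qh$ for every $\theta$.

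Since $rq=p$, formula (3) shows that $\operatorname{SOW}^r_{\phi,p}(\widehat\mu_n,\widehat\nu_m)$ and $\operatorname{SOW}^r_{\phi,p}(\mu,\nu)$ are the $L^q(\sigma)$ norms of $\theta\mapsto D^r\|f_\theta\|_\phi^r$ and $\theta\mapsto D^r\|g_\theta\|_\phi^r$, respectively. By the reverse triangle inequality and Lemma 2,
$$
\big|\operatorname{SOW}^r_{\phi,p}(\widehat\mu_n,\widehat\nu_m)-\operatorname{SOW}^r_{\phi,p}(\mu,\nu)\big|\le r2^rD^r\,\|\alpha+\beta U_\theta\|_{L^q(\sigma)}.
$$
By Tonelli's theorem and Minkowski's inequality, the $L^q(\mathbb P)$ norm of the right-hand side is at most
$$
r2^rD^r(\alpha+\beta c_qh)\le c_q\,r2^rD^r\,\psi^{\mathrm{cav}}_{\phi,r}(h).\qquad∎
$$

**Remark 2 (A polynomial constant).** In the proof of Lemma 2, one may instead write $a=(1+1/r)\,\omega_\phi(v)$ and use the slope between $1$ and $1+1/r$, which is at most $r/v$. The constant becomes $r^2(1+1/r)^r\le er^2$. Thus Lemma 2 and Theorem 1 hold with $\min\{r2^r,er^2\}$ in place of $r2^r$.

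## C Proofs for Minimax Optimality

### C.1 From an estimator to an affine majorant

*Proof of Proposition 1.* Choose $x_0,x_1\in K$ with $\|x_1-x_0\|=D$. For $v\in[0,1]$, set
$$
t_v:=\tfrac14+\tfrac v2,\qquad\mu_v:=(1-t_v)\delta_{x_0}+t_v\delta_{x_1},\qquad T(v):=\operatorname{SOW}^r_{\phi,p}(\mu_v,\mu_0).
$$
The quantile functions of $\mu_v^\theta$ and $\mu_0^\theta$ differ by $|\theta^\top(x_1-x_0)|$ on an interval of length $v/2$ and agree elsewhere. By (3), rotation invariance of $\sigma$, and Lemma 1,
$$
T(v)=\big(\kappa D\,\omega_\phi(v/2)\big)^r\ge(\kappa D/2)^r\,\omega_\phi(v)^r. \tag{10}
$$

Let $\mathbb P_v=\mu_v^{\otimes n}\otimes\mu_0^{\otimes m}$ and $R=\sup_{v\in[0,1]}\mathbb E_v|\widehat T-T(v)|$. It suffices to bound $R$ from below, so assume $R<\infty$.

Suppose that $|v-w|\le n^{-1/2}$, and let $L=\mathrm d\mathbb P_v/\mathrm d\mathbb P_w$. Since $(t_v-t_w)^2\le1/(4n)$ and $t_w(1-t_w)\ge3/16$,
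$$
\mathbb E_wL^2=\Big(1+\frac{(t_v-t_w)^2}{t_w(1-t_w)}\Big)^n\le e^{4/3}<4.
$$
Take the $\mathbb P_v$-expectation of $|T(v)-T(w)|^{1/2}\le|\widehat T-T(v)|^{1/2}+|\widehat T-T(w)|^{1/2}$. As in [6], apply Cauchy–Schwarz to each term:
$$
|T(v)-T(w)|^{1/2}\le\mathbb E_v|\widehat T-T(v)|^{1/2}+\mathbb E_w\big[L\,|\widehat T-T(w)|^{1/2}\big]\le3\sqrt R. \tag{11}
$$

So $T$ changes by at most $9R$ over any step of length at most $n^{-1/2}$. We have $T(0)=0$, and $\lceil\sqrt n\,v\rceil$ such steps lead from $0$ to $v$. With (10), this gives
$$
(\kappa D/2)^r\,\omega_\phi(v)^r\le9R\,(1+\sqrt n\,v)\qquad\text{for all }v\in[0,1]. \tag{12}
$$
The right-hand side is affine in $v$, so (12) remains true with $\psi^{\mathrm{cav}}_{\phi,r}$ in place of $\omega_\phi^r$. Evaluating at $v=h_{n,m}\le n^{-1/2}$ gives $(\kappa D/2)^r\,\psi^{\mathrm{cav}}_{\phi,r}(h_{n,m})\le18R$. ∎

### C.2 Proof of Theorem 2

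**Two-sample estimation.** By symmetry, assume $n\le m$. Theorem 1, Jensen's inequality and Proposition 1 give (8), with constants uniform over $r\in[1,p]$. Since $\frac12n^{-1/2}\le h_{n,m}\le n^{-1/2}$, Lemma 1 gives
$$
\tfrac12\,\omega_\phi(n^{-1/2})\le\psi^{\mathrm{cav}}_{\phi,1}(h_{n,m})\le2\,\omega_\phi(n^{-1/2}).
$$
As $\omega_\phi(m^{-1/2})\le\omega_\phi(n^{-1/2})$, statement (7) is the case $r=1$ of (8).

**One-sample estimation.** Apply Theorem 1 with $r=1$, $\nu=\mu$ and $m=\infty$. By Lemma 1,
$$
\big[\mathbb E\operatorname{SOW}^p_{\phi,p}(\widehat\mu_n,\mu)\big]^{1/p}\le4c_pD\,\omega_\phi(n^{-1/2}).
$$
Conversely, given $\widetilde\mu_n$, set $\widehat T=\operatorname{SOW}_{\phi,p}(\widetilde\mu_n,\mu_0)$, an estimator that ignores the second sample. The triangle inequality gives
$$
\big|\widehat T-\operatorname{SOW}_{\phi,p}(\mu,\mu_0)\big|\le\operatorname{SOW}_{\phi,p}(\widetilde\mu_n,\mu).
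$$
By Jensen's inequality and Proposition 1 with $r=1$ and $m=n$,
$$
\sup_{\mu\in\mathcal P(K)}\big[\mathbb E\operatorname{SOW}^p_{\phi,p}(\widetilde\mu_n,\mu)\big]^{1/p}\ge\frac{\kappa D}{36}\,\omega_\phi(n^{-1/2}).
$$
This proves (6). ∎

## D Technical Contributions and Comparison of the Proofs

**What is removed.** The table lists the main steps of the original proof and their replacements.

| Step in [18] | Replacement |
|---|---|
| Comparison of $\operatorname W_\phi$ with the Kolmogorov distance, DKW inequality, dyadic decomposition (Lemmas 8–10) | The case $r=1$ of Theorem 1 |
| The envelope $\psi^\sharp_{\phi,p}$ and its comparison with $\psi^{\mathrm{cav}}_{\phi,p}$ (Lemmas 11, 12, 15) | One supporting line |
| Norming functional, reduction to ordered pairs, case analysis (Lemmas 14, 16, Proposition 6) | Inequality (9) |
| Separate one-sample and two-sample testing bounds (Lemmas 17, 18) | Inequality (11) |
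| Localization of a hard pair (Lemma 19) | Inequality (12) |

The main saving is (9). It evaluates the integrals for $f$ and $g$ at the same scale $a$, so only one scalar function has to be Lipschitz and the norm is never differentiated. The second saving is (12), which holds for all $v$ at once and so makes it unnecessary to find where estimation is hardest.

**What is borrowed.** The reduction to the $L^1$ distance between normalized quantile gaps follows the proof of [18, Theorem 3], which extends an argument for power costs in [13]. The proof of [18, Proposition 6] also uses (2), a secant bound at twice the argument, and the bound $a^p-b^p\le pa^{p-1}(a-b)$. Integrating binomial fluctuations through (4) is standard [1, Theorem 3.2].

Two-atom measures with weights in $[1/4,3/4]$ appear in [18, Appendix F], where a telescoping sum is used to select the hard pair. Inequality (11) is the absolute-loss case of [6, Corollary 2], which extends the constrained risk inequality of Brown and Low [2]; we have reproduced its proof. Passing from bounded increments to an affine majorant is the classical argument behind Stechkin's lemma on moduli of continuity [4, Chapter 2]. The general link between such moduli and minimax risk is due to Donoho and Liu [5].
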